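# What Dividing CPU Load Can Save: Exact Worst-Case Bounds for Semi-Flexible CPU and Memory Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cloud application can run as several instances that share its CPU load, although every instance needs the application's full memory. Przybylski, Żuk and Rzadca showed that, when all applications have the same requirements, this freedom reduces the number of machines by a tight factor of $2-\varepsilon$.

We determine the worst case for arbitrary requirements. Suppose that machines are identical and that no application needs more than $1/k$ of a machine's CPU, for an integer $k\ge1$. If $m'$ machines are optimal with multiple instances, then $m'+\lceil (m'-1)/k\rceil$ machines suffice without them, whatever the memory requirements. This bound is attained for every $k$ and $m'$. We also find the exact bound for any budget of additional instances.

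We then allow $d$ memory-like resources. Eliminating $\sigma$ additional instances costs, in the worst case, exactly $\lceil\sigma/\rho\rceil$ machines, where $\rho=\min\{k,\max\{1,k-d+2\}\}$. The first bound remains exact for $d=2$, while for $d>k\ge2$ the exact bound is $\lfloor 3m'/2\rfloor$. For $3\le d\le k$, we place the asymptotic worst-case ratio between $1+1/(k-d+4)$ and $1+1/(k-d+2)$.

## I. Introduction

A cluster that places each application on a single machine leaves some CPU capacity unused, because the gaps are too small for whole applications. Horizontal scaling can recover this capacity: one starts another instance of an application and routes some of its requests there. Each new instance, however, loads its own copy of the code and data. An operator therefore needs to know how many machines such instances can save, and how many instances the saving takes.

Przybylski, Żuk and Rzadca [1] formalized this trade-off as *semi-flexible* allocation. They compared the optimal number $m$ of machines with one instance per application to the optimal number $m'$ with any number of instances. Their Lemma 3 shows that $m/m'<2$ and that the constant is tight. It is proved for applications that share one CPU requirement and one memory requirement, and its tight example uses applications that each take over half of a machine's CPU.

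In this paper, we remove the assumption of common requirements and find how the worst case depends on the size of the applications. Assume that each load is at most $1/k$ of the CPU capacity. Without memory constraints, greedy packing suggests a ratio of $1+1/k$. With memory, that argument fails, as an application with a tiny load may need almost all of a machine's memory. We show that the worst case is nevertheless exactly the same. It does not change with a second memory-like resource either. Each further resource, up to the $(k+1)$-st, raises the worst-case value of an additional instance.

Our contributions are listed below. Unless stated otherwise, loads are at most $1/k$ of the CPU capacity and the other requirements are arbitrary.

- For CPU and memory, we prove $m\le m'+\lceil(m'-1)/k\rceil$. With $s\le m'-1$ additional instances allowed, the bound becomes $m'+\lceil(m'-1-s)/k\rceil$. Both are attained for all values of the parameters (Sect. III-A).
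- For loads of any size, we prove a tight bound of $2m'-1$ for the dedicated-machine rule discussed in [1] (Sect. III-B).
- For any number $d$ of memory-like resources, we find the exact worst-case number of machines that $\sigma$ additional instances save (Sect. IV-A–IV-B).
- We find the largest $m$ for each $m'$ whenever $d\le2$ or $d>k$. For $3\le d\le k$, we give upper and lower bounds that do not match (Sect. IV-C).

## II. Problem description

Machines are identical. Each has one unit of CPU and one unit of each of $d\ge1$ *static* resources, such as memory or local disk. There are $n$ applications. The $i$-th one has a load $p_i>0$ and a vector of static requirements $q_i\in(0,1]^d$. The model of [1] is the case $d=1$, with the capacities scaled to one. All our constructions are rational, so they can be scaled back to integers.

For a set $S$ of applications, let $p(S)=\sum_{i\in S}p_i$ and $q(S)=\sum_{i\in S}q_i$. We call $S$ *compatible* if $q(S)\le\mathbf 1$, where vectors are compared coordinate-wise. Subsets of a compatible set are compatible.

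An *allocation* gives a share $p_{ij}\ge0$ of application $i$ to machine $j$, subject to three constraints:

- all load is served: $\sum_jp_{ij}=p_i$ for each $i$;
- no CPU is overloaded: $\sum_ip_{ij}\le1$ for each $j$;
- the set $\{i:p_{ij}>0\}$ is compatible for each $j$.

A pair $(i,j)$ with $p_{ij}>0$ is an *instance*. An allocation with $n+\sigma$ instances has $\sigma$ *additional instances*, and it is *single-instanced* if $\sigma=0$. Let $m_s$ be the fewest machines used by an allocation with at most $s$ additional instances. Thus $m=m_0$ and $m'=\min_s m_s$.

For an integer $k\ge1$, an input is *$k$-small* if $p_i\le1/k$ for all $i$. This does not restrict the vectors $q_i$. Every input that has a single-instanced allocation is $1$-small.

The *graph* of an allocation is the bipartite graph on applications and machines whose edges are the instances. We use the following standard observation (cf. [2]).

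**Lemma 1.** *Some allocation on $m'$ machines has a forest as its graph. It has at most $m'-1$ additional instances.*

*Proof.* Among the allocations on $m'$ machines, take one with the fewest instances. If its graph has a cycle, alternately increase and decrease the shares along the cycle by the same amount, until one reaches zero. All load totals are preserved and no instance is created, which contradicts minimality. A forest on $n+m'$ vertices has at most $n+m'-1$ edges. ∎

## III. Machines saved with CPU and memory

### A. Arbitrary CPU and memory requirements

The obvious way to eliminate additional instances is to move the divided applications to new machines. Together with Lemma 1, this already gives $m\le2m'-1$ for all $1$-small inputs. For $k\ge2$, it can be wasteful.

**Example 1.** Take five applications of load $2/5$, so $k=2$. Application $\bigstar$ needs $3/5$ of the memory, and the others need $1/5$ each. Two machines suffice, each running half of $\bigstar$ and two other applications. Now take two copies of this input. Moving both copies of $\bigstar$ away takes two new machines. Instead, we can run each $\bigstar$ entirely on one of its current machines and move one of its neighbors. The two displaced neighbors share a single new machine.

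We generalize this exchange. A *bundle* is a nonempty set of applications with total load at most $1/k$. A compatible set $S$ is *$0$-reducible* if $p(S)\le1$. For $h\ge1$, it is *$h$-reducible* if it contains $k+h$ disjoint bundles, called *candidates*, such that deleting any $h$ of them leaves a load of at most $1$. Note that deleting any $t\le h$ candidates leaves an $(h-t)$-reducible set.

**Lemma 2.** *Let $d$ be arbitrary. Suppose that a $k$-small input has an allocation with $M$ machines and $\sigma$ additional instances. Then the applications can be partitioned into possibly empty sets $S_1,\dots,S_M$ such that each $S_j$ is $h_j$-reducible and $\sum_jh_j\le\sigma$.*

*Proof.* Assign each application to a machine that holds its largest share, and let $S_j$ be the set assigned to machine $j$. All members of $S_j$ had an instance on $j$, so $S_j$ is compatible.

If application $i$ had $g_i$ instances, its share on the chosen machine grows by at most
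$$\Big(1-\frac1{g_i}\Big)\frac1k\le\frac{g_i-1}{2k}.$$
Let $\sigma_j=\sum_{i\in S_j}(g_i-1)$. Then $\sum_j\sigma_j=\sigma$ and
$$p(S_j)\le1+\frac{\sigma_j}{2k}.\tag{1}$$

If $p(S_j)\le1$, set $h_j=0$. Otherwise $\sigma_j\ge1$. Partition $S_j$ into singletons, and keep merging two parts as long as some two have total load at most $1/k$. We end with $b$ bundles, where $b\ge k+1$ because $p(S_j)>1$. At most one of them has load at most $1/(2k)$. There are two cases.

1. If $b\le k+\sigma_j$, make all the bundles candidates and set $h_j=b-k$. Deleting any $h_j$ of them leaves $k$ bundles, whose load is at most $1$.
2. If $b>k+\sigma_j$, choose $k+\sigma_j$ bundles of load above $1/(2k)$ as candidates and set $h_j=\sigma_j$. By (1), deleting any $h_j$ of them leaves a load of at most $1$.

In both cases $h_j\le\sigma_j$. ∎

With one static resource, it is easy to choose among the candidates.

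**Lemma 3.** *Let $d=1$. An allocation of a $k$-small input with $M$ machines and $\sigma$ additional instances can be converted, in polynomial time, into a single-instanced allocation with at most $M+\lceil\sigma/k\rceil$ machines.*

*Proof.* Apply Lemma 2, whose proof is a polynomial-time procedure. From each $S_j$, delete the remaining candidate with the least memory, and do so $h_j$ times. Before each deletion there are at least $k+1$ candidates, with total memory at most $1$. Hence each deleted bundle needs at most $1/(k+1)$ of the memory and at most $1/k$ of the CPU. There are at most $\sigma$ such bundles, and any $k$ of them fit on one new machine. The rest of $S_j$ stays on machine $j$. ∎

**Theorem 1.** *Let $d=1$ and $k\ge1$.*

*(1) For every $k$-small input and every integer $0\le s\le m'-1$,*
$$m_s\le m'+\Big\lceil\frac{m'-1-s}{k}\Big\rceil .$$
*In particular, $m\le m'+\lceil(m'-1)/k\rceil$.*

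*(2) For every $N\ge1$, some $k$-small input with $m'=N$ attains equality for all these $s$.*

*Proof.* (1) Take the allocation of Lemma 1, which has $\sigma\le m'-1$ additional instances. If $\sigma\le s$, we are done. Otherwise, repeat the following $s$ times: choose an application with at least two instances, and declare one of them a separate application with the same static requirements.

The new input is $k$-small and has $n+s$ applications. Its allocation has $\sigma-s$ additional instances. Lemma 3 gives a single-instanced allocation of it on at most $m'+\lceil(\sigma-s)/k\rceil$ machines. After merging parts of one original application that land on the same machine, we have an allocation of the original input with at most $n+s$ instances.

(2) Take $n=(k+1)N-1$ applications, each with load $p=N/n$ and memory $1/(k+2)$. Then $1/(k+1)<p\le1/k$. As in McNaughton's rule [3], lay the loads consecutively along $[0,N]$ and give the segment $[j-1,j]$ to machine $j$. Each machine gets at most $k$ whole applications and at most two partial ones, so its memory suffices. The total load is $N$, hence $m'=N$.

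In an allocation with at most $s$ additional instances, at least $n-s$ applications are undivided. A machine holds at most $k$ of them. Therefore
$$m_s\ge\Big\lceil\frac{n-s}{k}\Big\rceil=N+\Big\lceil\frac{N-1-s}{k}\Big\rceil.\qquad∎$$

The lower bound uses only the CPU constraint, so memory requirements do not enlarge the worst case at all. The construction also works with any smaller $p>1/(k+1)$. Thus the theorem is exact under any load limit $\alpha\in(0,1]$, with $k=\lfloor1/\alpha\rfloor$.

### B. Loads exceeding the CPU capacity

An application with $p_i>1$ must be divided. A simple rule gives each application $\lfloor p_i\rfloor$ dedicated machines and serves its remaining load, if any, by one instance. Example 3 of [1] shows that this rule is not optimal. We determine how much it can lose.

**Lemma 4.** *For any $d$ and any loads, some allocation that obeys this rule uses at most $2m'-1$ machines. The bound is attained for every $m'$.*

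*Proof.* Take the allocation of Lemma 1. An application with $g$ instances has load $p\le g$.

- If $p=g$, its machines are already dedicated to it.
- If $g-1<p<g$, each of its shares is at least $p-(g-1)$. Keep one instance, with its share lowered to this value, and move the remaining load to $g-1$ new machines.
- If $p\le g-1$, move the whole application to $\lceil p\rceil\le g-1$ new machines.

We open at most one machine per additional instance, so at most $m'-1$ in total. For tightness, take the input of Theorem 1(2) with $k=1$, repeating its memory requirement in all $d$ coordinates. On this input, the rule forces a single-instanced allocation. ∎

## IV. Machines saved with many static resources

Throughout this section, let
$$\rho=\min\{k,\max\{1,k-d+2\}\}.$$
Thus $\rho=k$ for $d\le2$, and each further resource lowers $\rho$ by one until it reaches $1$.

### A. Selecting the bundles

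For $d\ge2$, a machine may have no candidate that is small in every coordinate.

**Example 2.** Let $k=3$ and $d=2$. Each of three machines has two candidates with requirements $(0.4,0.1)$ and two with $(0.1,0.4)$. If every machine gives up a candidate of the first kind, the three bundles do not fit together. If one machine gives up the second kind instead, they need only $(0.9,0.6)$.

The machines must therefore choose jointly. We first price the resources by maximizing the product of their slacks, in the spirit of the Eisenberg–Gale program [4]. We then round by iterative relaxation [5]–[7].

**Lemma 5.** *Let $V_1,\dots,V_f$ be finite families of vectors in $\mathbb R^d_{\ge0}$, each with sum at most $\mathbf 1$. Let $t_1,\dots,t_f$ be positive integers such that $|V_j|\ge k+t_j$ for all $j$ and $\sum_jt_j\le k-d+2$. Then one can select $t_j$ members of each $V_j$ so that all the selected vectors sum to at most $\mathbf 1$.*

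*Proof.* Let $V$ be the disjoint union of the families. Put $r=\sum_jt_j$, $\mu=1/(k+1)$ and $C=1+\mu$. Then $C=(k+2)\mu\ge(r+d)\mu$. Define
$$X=\Big\{x\in[0,1]^V:\sum_{v\in V_j}x_v=t_j\text{ for all }j\Big\},\qquad L_\ell(x)=\sum_{v\in V}x_vv_\ell .$$

*Pricing.* The point $u\in X$ with $u_v=t_j/|V_j|$ for $v\in V_j$ satisfies $L_\ell(u)\le r\mu<C$ for all $\ell$. Let $y$ maximize $\prod_{\ell=1}^d(C-L_\ell(x))$ over the points $x\in X$ at which all factors are nonnegative. The maximum is positive, so $c_\ell:=C-L_\ell(y)>0$ for all $\ell$. Set
$$\Phi=\sum_\ell\frac1{c_\ell},\qquad \pi(v)=\sum_\ell\frac{v_\ell}{c_\ell}.$$
We call $\pi(v)$ the price of $v$.

The gradient of the logarithm of the product at $y$ is $-\pi$. Hence $y$ minimizes $\sum_vx_v\pi(v)$ over $X$. Comparing $y$ with $u$ gives
$$C\Phi-d=\sum_\ell\frac{L_\ell(y)}{c_\ell}\le\sum_\ell\frac{L_\ell(u)}{c_\ell}\le r\mu\Phi .$$
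Since $C-r\mu\ge d\mu$, we obtain
$$\mu\Phi\le1.\tag{2}$$

Let $v\in V_j$ have $y_v>0$. Every strictly cheaper $w\in V_j$ has $y_w=1$, since otherwise shifting weight from $v$ to $w$ would lower the total price. So there are at most $t_j-1$ such $w$, and at least $k+1$ members of $V_j$ have price at least $\pi(v)$. The prices in $V_j$ sum to at most $\Phi$. Consequently,
$$\pi(v)\le\mu\Phi\le1\quad\text{whenever }y_v>0.\tag{3}$$

*Rounding.* We maintain a point $x\in X$, whose support never grows, and a set $A$ of active resources, such that

- (a) $L_\ell(x)\le L_\ell(y)$ for $\ell\in A$;
- (b) $\sum_{v:x_v>0}v_\ell\le1$ for $\ell\notin A$.

Initially $x=y$ and all resources are active. While $A\neq\emptyset$, let $F=\{v:0<x_v<1\}$, and let $f'$ be the number of families that meet $F$.

Suppose first that $|F|\ge f'+|A|$. Fix $\ell_0\in A$. There is a nonzero direction $z$, supported on $F$, that sums to zero on each family and has $L_\ell(z)=0$ for $\ell\in A\setminus\{\ell_0\}$. Indeed, these are only $f'+|A|-1$ homogeneous equations. Choose the sign of $z$ so that $L_{\ell_0}(z)\le0$. Move $x$ along $z$ until a coordinate in $F$ reaches $0$ or $1$. This preserves (a) and (b) and shrinks $F$.

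Otherwise, $|F|-f'\le|A|-1$. In each family that meets $F$, the fractional coordinates sum to a positive integer, so $\sum_{v\in F}x_v\ge f'$. Put $e_\ell=\sum_{v\in F}(1-x_v)v_\ell$. Using (3) in the first inequality and (2) in the last,
$$\sum_{\ell\in A}\frac{e_\ell}{c_\ell}\le\sum_{v\in F}(1-x_v)\le|F|-f'\le|A|-1\le\sum_{\ell\in A}\Big(1-\frac\mu{c_\ell}\Big).$$
Thus $e_\ell\le c_\ell-\mu$ for some $\ell\in A$. For this resource,
$$\sum_{v:x_v>0}v_\ell=L_\ell(x)+e_\ell\le(C-c_\ell)+(c_\ell-\mu)=1,$$
so we can remove $\ell$ from $A$.

Each step decreases $|F|+|A|$, so eventually $A=\emptyset$. By (b), the vectors in the support of $x$ then sum to at most $\mathbf 1$. As $x\in X$, the support contains at least $t_j$ members of each $V_j$. Select any $t_j$ of them. ∎

### B. The value of an additional instance

Lemma 5 will let one new machine replace $\rho$ additional instances. To show that it cannot always replace more, we need inputs on which even a complete repacking does not help.

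Let $2\le d\le k+1$ and $K=k+2$. Fix integers $1\le a\le k-d+3$ and $T\ge1$. A *layered input* has levels $t=1,\dots,T$, with scales $\eta_t=K^{-3}(2K)^{t-T}$. All its applications have the same load $p$, where $1/(k+1)<p\le1/k$. An application of level $t$ needs $\eta_t$ of every static resource except one:

- an *$\ell$-anchor*, for $1\le\ell<d$, needs $1-K\eta_t$ of resource $\ell$;
- an *ordinary filler* needs $1/a$ of resource $d$;
- the *key* needs $1/a-K\eta_t$ of resource $d$.

Each level has exactly one key. Keys also count as fillers.

**Lemma 6.** *A layered input has the following properties.*

*(1) Take one $\ell$-anchor of level $t$ for each $\ell<d$. Add at most $a$ fillers of levels at most $t$, among them the key of level $t$. The resulting set is compatible.*

*(2) In a single-instanced allocation, each machine holds at most $k$ applications, at most $a$ fillers, and at most one $\ell$-anchor for each $\ell$. All its anchors have the same level.*

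*(3) A machine that holds an anchor of level $t$, but not the key of level $t$, holds at most $a-1$ fillers.*

*Proof.* (1) The usage of a resource $\ell<d$ is at most $1-K\eta_t+(d-2+a)\eta_t\le1$. The usage of resource $d$ is at most $1-K\eta_t+(d-1)\eta_t\le1$.

(2) The first claim follows from $(k+1)p>1$. Next, $K\eta_t\le K^{-2}$ and $a<K$. So $a+1$ fillers need at least $(a+1)(1/a-K^{-2})>1$ of resource $d$, and each $\ell$-anchor needs more than half of resource $\ell$.

Every requirement of an application of level $t'$ is at least $\eta_{t'}$. If $t'>t$, this exceeds the amount $K\eta_t$ that an anchor of level $t$ leaves free. So an anchor never shares a machine with an application of a higher level.

(3) Suppose that the machine holds $a$ fillers. By the previous paragraph, any keys among them come from distinct levels below $t$. The usage of resource $d$ is then at least
$$1-K\sum_{t'<t}\eta_{t'}+\eta_t\ge1+\eta_t\Big(1-\frac{K}{2K-1}\Big)>1,$$
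a contradiction. ∎

**Theorem 2.** *Let $k,d\ge1$.*

*(1) If a $k$-small input has an allocation with $M$ machines and $\sigma$ additional instances, then $m\le M+\lceil\sigma/\rho\rceil$.*

*(2) For every $\sigma\ge1$, equality holds for some $k$-small input and an allocation of it with $M=m'=2\sigma$.*

*Proof.* (1) Apply Lemma 2. While $\sum_jh_j>0$, choose integers $0\le t_j\le h_j$ with $\sum_jt_j=\min\{\rho,\sum_jh_j\}$. Select $t_j$ candidates from each $S_j$ so that their union is compatible.

If $d\le k+1$, then $\rho\le k-d+2$, and such a selection exists by Lemma 5. Here, for each $j$ with $t_j>0$, the family $V_j$ consists of the vectors $q(B)$ of the $k+h_j$ candidates $B$. If $d>k+1$, then $\rho=1$, and any single candidate is compatible.

The selected bundles have load at most $\rho/k\le1$. Move them to a new machine and decrease each $h_j$ by $t_j$. After at most $\lceil\sigma/\rho\rceil$ rounds, every $S_j$ is $0$-reducible and fits on its machine.

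(2) First let $2\le d\le k+1$. Take a layered input with $T=\sigma$, $a=\rho=k-d+2$ and $p=2/(2k+1)$. Each level has two $\ell$-anchors for each $\ell$, $2(a-1)$ ordinary fillers, and its key.

A level fits on two machines. Each of them takes one $\ell$-anchor for each $\ell$, $a-1$ ordinary fillers, and half of the key. This set is compatible by Lemma 6(1), and its load is $(k+\frac12)p=1$. All CPUs are full, so this allocation is optimal. It has $2\sigma$ machines and $\sigma$ additional instances.

Now consider a single-instanced allocation on $m$ machines. The anchors of level $t$ occupy at least two machines. We claim that at least two of these hold at most $a-1$ fillers each.

- If there are exactly two such machines, each holds $d-1$ anchors, and hence at most $k-(d-1)=a-1$ fillers.
- If there are three or more, at least two lack the key of level $t$, and Lemma 6(3) applies.

Different levels give different machines, and no machine holds more than $a$ fillers. Counting the fillers yields $(2a-1)\sigma\le am-2\sigma$. So $m\ge2\sigma+\lceil\sigma/\rho\rceil$.

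For $d>k+1$, take the input for $d=k+1$ and duplicate a resource as often as needed. For $d=1$, take the input for $d=2$ and delete a resource. It has $(2k+1)\sigma$ applications, at most $k$ of which fit whole on a machine, so $m\ge2\sigma+\lceil\sigma/k\rceil$. ∎

Using Theorem 2(1) in place of Lemma 3 in the proof of Theorem 1(1), we obtain
$$m_s\le m'+\Big\lceil\frac{m'-1-s}{\rho}\Big\rceil\qquad(0\le s\le m'-1)\tag{4}$$
for every $d$ and every $k$-small input. The input of Theorem 1(2) extends to any $d$ by repeating its memory requirement. Hence Theorem 1 holds unchanged for $d=2$.

### C. Total savings

For $d>k$, inequality (4) gives only $m\le2m'-1$. However, the inputs of Theorem 2(2) have just one additional instance per two machines. When $k\ge2$, denser replication cannot save more than they do.

**Lemma 7.** *If $k\ge2$, then $m\le\lfloor3m'/2\rfloor$ for every $d$ and every $k$-small input.*

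*Proof.* Take the allocation of Lemma 1 and root each tree at a machine. Every divided application has a parent machine and at least one child machine. We partition the divided applications into groups, visiting the machines bottom-up.

At machine $j$, pair up the divided children of $j$ that are not yet grouped. If one is left over, call $j$ *odd*. Group the leftover with the parent application of $j$, provided that the parent exists and is not yet grouped. Otherwise, let the leftover form a group alone.

The members of a group had instances on a common machine, and their load is at most $2/k\le1$. So each group fits on one new machine. The undivided applications stay in place.

It remains to count the groups. If a divided application is still ungrouped when its parent machine is visited, then none of its child machines is odd. Choose one of them as the application's *token*. Distinct applications have distinct tokens. Charge a pair of children to their two tokens. Charge the group of a leftover at $j$ to the leftover's token and to $j$. Tokens are never odd, so no machine is charged twice. Hence there are at most $\lfloor m'/2\rfloor$ groups. ∎

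**Theorem 3.** *Let $W(N)$ be the largest value of $m$ over the $k$-small inputs with $d$ static resources and $m'=N$. For every $N\ge1$:*

*(1) if $d\le2$ or $k=1$, then $W(N)=N+\lceil(N-1)/k\rceil$;*

*(2) if $d>k\ge2$, then $W(N)=\lfloor3N/2\rfloor$;*

*(3) if $3\le d\le k$, then*
$$(N-1)\Big(1+\frac1{k-d+4}\Big)\le W(N)\le N+\Big\lceil\frac{N-1}{k-d+2}\Big\rceil .$$

*Proof.* (1) Here $\rho=k$. Combine (4) with the input of Theorem 1(2).

(2) The upper bound is Lemma 7. For even $N$, it is attained by Theorem 2(2), because $\rho=1$. For odd $N$, start with the input for $N-1$ (empty if $N=1$) and add an application with load $1/k$ and requirements $\mathbf 1$. It cannot share a machine, so both $m$ and $m'$ grow by one.

(3) The upper bound is (4), and the lower bound is trivial for $N=1$. For $N\ge2$, take a layered input with
$$T=N-1,\qquad a=k-d+3,\qquad \delta=\frac1{(k+1)T},\qquad p=\frac{1+\delta}{k+1}.$$
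Each level has one $\ell$-anchor for each $\ell$, $a-2$ ordinary fillers, and its key. These are $k+1$ applications with total load $1+\delta$.

Place level $t$ on machine $t$, except for a share $t\delta<p$ of its key, which goes to machine $t+1$. Each of the first $T$ machines has load exactly $1$ and holds a compatible set by Lemma 6(1). The last machine holds one instance. The total load exceeds $T$, so $m'=N$.

In a single-instanced allocation on $m$ machines, let the anchors of level $t$ occupy $g_t\ge1$ machines. We claim that these machines together hold at most
$$a-2+(g_t-1)(a+1)$$
fillers. If $g_t=1$, that machine holds $d-1$ anchors, and so at most $k-(d-1)=a-2$ fillers. If $g_t\ge2$, Lemma 6(3) gives at most $g_ta-(g_t-1)$ fillers, which does not exceed the claimed bound.

Machines without anchors hold fewer than $a+1$ fillers each. Summing over all machines,
$$(a-1)T\le(a-2)T+(m-T)(a+1).$$
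Therefore $m\ge T+T/(a+1)$, and $a+1=k-d+4$. ∎

## V. Related Work

The closest result is Lemma 3 of [1]. It is the case of Theorem 1 with $k=1$, $s=0$ and common requirements. Our tight input for Theorem 1 extends the idea of the example given there.

Without static resources, the model becomes bin packing with item fragmentation, for which Bertazzi, Golden and Wang [8] give a worst-case analysis. The factor $1+1/k$ is familiar from one-dimensional packing of items of size at most $1/k$ [9]. Our upper bounds differ in that they hold under one or more further constraints, in which the items need not be small.

With equal memory requirements, the model becomes splittable bin packing with cardinality constraints [10], [11]. Its load-balancing variants are studied in [12], [13]. Data placement with non-uniform sizes [14] has the same constraints as our case $d=1$, but maximizes the load served. The single-instanced model is vector bin packing; see [15] and the references there. These works compare an algorithm with the optimum of its own model, whereas we compare the optima of two models.

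Several of our tools have earlier sources. Rounding along a sparse assignment graph goes back to Lenstra, Shmoys and Tardos [2]. The second half of the proof of Lemma 5 adapts the counting arguments of Beck and Fiala [5], Karp et al. [6], and Király, Lau and Singh [7]. The selection of vectors from several families is studied in [16], [17], where the error is measured against the norms of individual vectors. In Lemma 5, a single vector may fill a whole resource, which is why the pricing step is needed. Perturbations at geometrically separated scales, as in our layered inputs, are a common device in lower bounds for vector packing. Lemma 7 adapts the classical pairing of adjacent edges in a connected graph.

## VI. Conclusions

We determined how many machines semi-flexibility can save in the worst case for arbitrary CPU and memory requirements. If loads are at most $1/k$ of the CPU capacity, the saving is at most $\lceil(m'-1)/k\rceil$ machines, and this is attained. With $d$ static resources, $\sigma$ additional instances save at most $\lceil\sigma/\rho\rceil$ machines, which is attained for all $k$, $d$ and $\sigma$.

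Two questions remain open. For $3\le d\le k$, our bounds on the asymptotic relative saving $(m-m')/m'$ agree to first order as $k-d$ grows, but we do not know its exact worst case. Also, Lemma 3 converts a given allocation in polynomial time, but it does not find an optimal one, and we claim no running time for Theorem 2. It would be useful to approach these bounds efficiently from the input alone.
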